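# The Cost of Finding Relevant Sources in Active Multi-Task Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In active multi-task representation learning, a learner holds a few target samples and chooses which of $T$ source tasks to sample. Wang et al. (2023) showed how to divide the budget once the relevance of each source is known, but the cost of discovering that relevance has not been determined. We give matching upper and lower bounds on this cost, over all adaptive algorithms. Suppose the inputs have dimension $d$, the representation has rank $k$, and the target is a combination of sources with $\ell_1$ norm $L$. With $n$ target samples in the few-shot range, excess risk $\varepsilon^2$ requires

$$\widetilde\Theta\left(\frac{dL^2}{\varepsilon^2}+\frac{T}{\max\{r,\varepsilon/L\}^2}\min\Big\{\sqrt d,\ \frac{d}{n\varepsilon^2}\Big\}\right)$$

source samples. Here $r\ge0$ measures task diversity and may be zero. The formula holds whenever $k^2\le T+\sqrt d$ or $n\varepsilon^2\ge\sqrt d$, and a polynomial-time algorithm attains it. A source can therefore be assessed with far fewer samples than are needed to learn it, and extra target data shortens the search only above a threshold. We also determine the worst-case complexity for general nonlinear representations. There, assessing a source can be as expensive as learning it.

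## 1. Introduction

Pretraining on related tasks lets a learner solve a new task from few examples. When the candidate sources are numerous, collecting data from all of them becomes the main expense. The learner would like to find the useful sources and spend its budget on those.

Chen et al. (2022) formalized this as active multi-task representation learning (A-MTRL). They write the target head as a combination $\nu$ of the source heads and sample according to an estimate of $\nu$. Wang et al. (2023) showed that the combination of least $\ell_1$ norm optimizes the resulting risk bound, and they estimate it by the Lasso. If this norm is $L$, their algorithm uses

$$\widetilde O\big(k(d+T)L^2\varepsilon^{-2}+Tdk^3\,\mathrm{cond}^6\big)\tag{1}$$

source samples, where $\mathrm{cond}$ is the condition number of the matrix of source heads.

Both algorithms begin by drawing more than $d$ samples from *every* source, which is enough to fit each one separately. This initial cost is negligible if the instance is fixed and $\varepsilon\to0$. At a given accuracy it can dominate, and it diverges as task diversity vanishes. The lower bounds of Wang et al. concern two particular sampling rules, so they do not say how much exploration is necessary. Both analyses also require linear representations, and Chen et al. leave general classes open.

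This paper asks how many source samples the best adaptive algorithm needs when the search for relevant sources is counted in full.

### 1.1 Our Contributions

- We determine the minimax source sample complexity up to logarithmic factors, without asymptotics and with or without task diversity. Its first term is what an algorithm that knows $\nu$ pays. Our main contribution is the second term, the cost of search. (Section 3.1)
- We prove the lower bound for every adaptive algorithm. Without diversity, active sampling beats passive sampling by a factor of $\min\{T,\max\{\sqrt d,n\varepsilon^2\}\}$, which can be much smaller than $T$. (Section 3.2)
- We attain the bound with two search procedures. One screens sources against a few anchor tasks and then solves a Lasso. The other is a bandit algorithm rewarded by alignment with the target residual. (Section 3.3)
- We give an upper bound for every finite representation class, and a class for which it is tight. For that class, active sampling gains nothing without diversity. (Section 4)

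Our linear bounds fail to match in one range, where both $k^2>T+\sqrt d$ and $n\varepsilon^2<\sqrt d$. There they differ by at most $\widetilde O(d^{1/6})$.

## 2. Preliminaries

### 2.1 Notation

The sources are indexed by $[T]$ and the target by $0$. The norm $\|\cdot\|$ is the Euclidean or operator norm. Constants $C,c>0$ depend only on the sub-Gaussian parameter below and may change between occurrences. We put $\ell=C\log(edTL/\varepsilon)$ for a large $C$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\ell$.

### 2.2 Problem Setup

**Data Generation.** Samples are independent. A sample $(x,y)$ from task $t$ satisfies

$$y=x^\top\theta_t+z,\qquad \theta_t=B^*w_t^*,\qquad B^*\in\mathbb R^{d\times k}.$$

**Assumption 2.1** (sub-Gaussian data). For every task, $\mathbb E[xx^\top]=I_d$, $\mathbb E[z\mid x]=0$ and $\|\theta_t\|\le1$. The noise $z$ and all unit marginals of $x$ have sub-Gaussian norm at most a fixed constant $\rho\ge2$.

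Noise variances may differ across tasks and are unknown. We also treat the *unit-noise model*, in which $\mathbb Ez^2=1$ for every task.

**Relevance and Diversity.** Let $\Theta=[\theta_1,\dots,\theta_T]$. Its column space $V$ has dimension at most $k$. Let $\mathcal K=\{\Theta\nu:\|\nu\|_1\le1\}$.

**Assumption 2.2** (relevance). $\theta_0\in L\mathcal K$.

**Assumption 2.3** (diversity at level $r\ge0$). $\{v\in V:\|v\|\le r\}\subseteq\mathcal K$.

Assumption 2.3 is empty for $r=0$. It always holds with $r=\underline\sigma/\sqrt T$, where $\underline\sigma$ is the least nonzero singular value of $\Theta$.

**Goal.** The learner receives $n$ target samples and must output $\hat\theta$ with excess risk $\|\hat\theta-\theta_0\|^2\le\varepsilon^2$. We write

$$m=n\varepsilon^2,\qquad \Delta=\max\{r,\varepsilon/L\},\qquad H=\min\{\sqrt d,\ d/m\}.$$

Here $m$ is the number of parameters that the target data could fit to accuracy $\varepsilon$. The few-shot range is $k\lesssim m\lesssim d$, where the target data can fit a head but not a full predictor. The scale $\Delta$ is the resolution at which sources must be examined.

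We assume $\Delta\le1/40$ and $\Delta L\le1/40$. Up to constants this loses nothing: the problem is trivial for $\varepsilon\ge\min\{1,L\}$, and $\theta_0\in\mathcal K/r$ whenever $r>0$.

### 2.3 Scope of A-MTRL Algorithms

**Definition 2.4.** An algorithm with budget $N$ requests at most $N$ source samples, one at a time. Each request may depend on the target data, all earlier samples, private randomness and the parameters $(k,L,r,\varepsilon)$. The algorithm is *passive* if it fixes all requests before seeing any source data.

Let $N^*$ be the least budget with which some algorithm succeeds with probability $2/3$ on every instance satisfying Assumptions 2.1–2.3. Define $N^*_{\rm unit}$ likewise for the unit-noise model, and $N^*_{\rm pass}$ for passive algorithms.

## 3. Main Results

### 3.1 Optimal Source Sample Complexity with Unknown $\nu$

**Theorem 3.1.** *Let $C\ell^3k\le m\le d/600$.*

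*(a) If $k^2\le T+\sqrt d$ or $m\ge\sqrt d$, then*

$$N^*=\widetilde\Theta\left(\frac{dL^2}{\varepsilon^2}+\frac{T}{\Delta^2}\min\Big\{\sqrt d,\frac dm\Big\}\right).$$

*(b) If $k\le\min\{d^{1/4},1/\Delta\}$, then*

$$N^*_{\rm unit}=\widetilde\Theta\left(\frac{dL^2}{\varepsilon^2}+\frac{T}{\Delta^2}\min\Big\{\sqrt d,\frac dm,\frac1{\Delta^2}\Big\}\right).$$

*(c) For every $k$, $N^*_{\rm pass}=\widetilde\Theta(TdL^2/\varepsilon^2)$.*

**Discussion.** Learning one source to resolution $\Delta$ costs $d/\Delta^2$ samples. There are three cheaper ways to examine it:

- Correlate its samples with each other, at cost $\sqrt d/\Delta^2$.
- Correlate them with the target data, at cost $d/(m\Delta^2)$.
- If the noise level is known, measure the label variance, at cost $1/\Delta^4$.

The theorem says that the cheapest of these sets the cost per source. This holds even though the target may be a combination of many sources with heavy cancellation.

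By (a) and (c), the gain from active sampling is $\widetilde\Theta(\min\{T,T^*\})$, where

$$T^*=(\Delta L/\varepsilon)^2\max\{\sqrt d,\ n\varepsilon^2\}.$$

With at most $T^*$ sources, not knowing $\nu$ costs only logarithmic factors. With more, search dominates. In that case, enlarging the target sample leaves the order of $N^*$ unchanged until $n\approx\sqrt d/\varepsilon^2$. After that point the search cost falls as $1/n$.

To compare with (1), suppose all sources have norm of order one. Then $\|\Theta\|^2\gtrsim T/k$, so we may take $r^{-2}\lesssim k\,\mathrm{cond}^2$. The exploration cost in (a) is then at most $T\sqrt d\,k\,\mathrm{cond}^2$, against $Tdk^3\,\mathrm{cond}^6$ in (1).

**Example: Many Sources.** Let $r=0$, $L=1$, $T=d$, $k=O(1)$ and $n=\widetilde\Theta(\varepsilon^{-2})$. An algorithm that knows $\nu$ needs $d/\varepsilon^2$ samples, and a passive one needs $d^2/\varepsilon^2$. The best active algorithm needs $d^{3/2}/\varepsilon^2$. Bound (1) is not uniformly finite on this class.

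### 3.2 How Good Can Any Active Strategy Be?

**Theorem 3.2.** *Let $d\ge C$ and $m\le d/600$. For every $k\ge1$,*

$$N^*\gtrsim\frac{dL^2}{\varepsilon^2}+\frac{TH}{\Delta^2},\qquad N^*_{\rm unit}\gtrsim\frac{dL^2}{\varepsilon^2}+\frac{T\min\{H,\Delta^{-2}\}}{\Delta^2},\qquad N^*_{\rm pass}\gtrsim\frac{TdL^2}{\varepsilon^2}.$$

*These bounds hold already for Gaussian inputs and noise.*

**Discussion.** We hide one useful source among useless ones. Even given the target data, its first $cH/\Delta^2$ samples look like noise. An adaptive algorithm therefore has no signal to follow until it has invested that much in the right source.

### 3.3 Algorithm and Theory

For $\nu\in\mathbb R^T$, define $\mathrm{Pool}(\nu)$ as follows. Draw $M_0=\lceil CdL^2/\varepsilon^2\rceil$ samples, each from an independent random source $t$ chosen with probability $|\nu(t)|/\|\nu\|_1$. Return the average of $\|\nu\|_1\operatorname{sgn}(\nu(t))\,yx$, or $0$ if $\nu=0$. This is an unbiased estimate of $\Theta\nu$ that uses the allocation of Wang et al. (2023).

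Finding $\nu$ reduces to the following problem.

**Definition 3.3** (selection problem). Let $\kappa=\Delta/2$ and $C\ell^2k\le\mu\le d$. The input is $\hat b=b+\xi$. Here $b\in\mathcal K$, and $\xi$ is centered, with unit marginals of sub-exponential norm at most $\kappa/\sqrt\mu$. Using fresh source samples, one must return $\nu$ with $\|\nu\|_1\le1$, such that $\|\Theta\nu-b\|\le\kappa$ with probability at least $1-1/(100\ell)$.

> **Algorithm 1: Search and pool**
>
> 1. Let $L_i=2^{-i}L$, and let $I\ge0$ be the least integer with $\Delta L_I\le\varepsilon$. Split the target data into $I+1$ equal batches. Set $\nu=0$.
> 2. For $i=0,\dots,I$, let $g_i$ be the average of $yx$ over batch $i$. Solve the selection problem for $\hat b=(g_i-\mathrm{Pool}(\nu))/L_i$, obtaining $\nu'$. Set $\nu\leftarrow\nu+L_i\nu'$.
> 3. Return $\mathrm{Pool}(\nu)$.

The first solver expresses every source through a few anchors before it looks at the target. Put $\lambda=\kappa/5$ and $a_t=\theta_t/\lambda$. An *$\omega$-measurement* of $a_t$ is the average of $yx/\lambda$ over $\lceil C/(\lambda\omega)^2\rceil$ fresh samples of source $t$. Set

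$$\eta=\tfrac1{16},\quad s=\lceil k\log_2(1+T/\lambda^2)\rceil,\quad \omega_1^2=\frac{\eta^2}{\ell^2\sqrt d},\quad \omega_2^2=\frac{\eta^2}{\ell^2}\min\Big\{\frac1{s\sqrt d},\frac kd\Big\}.\tag{2}$$

> **Algorithm 2: Screening and Lasso**
>
> 1. Start with matrices $\hat A,\hat A'$ that have no columns.
> 2. For $t=1,\dots,T$, take two $\omega_1$-measurements $\hat a,\hat a'$ of $a_t$ and minimize
> $$\hat f_t(\beta)=\langle\hat a-\hat A\beta,\ \hat a'-\hat A'\beta\rangle+\|\beta\|^2.$$
> If the minimum is at most $2$, let $\beta_t$ be the minimizer. Otherwise make $t$ an *anchor*: append independent $\omega_2$-measurements of $a_t$ to $\hat A$ and to $\hat A'$, and let $\beta_t$ be the unit vector of the new coordinate.
> 3. Pad the $\beta_t$ with zeros and let $\Gamma=[\beta_1,\dots,\beta_T]$. Return a minimizer of $\hat F(\Gamma\nu)$ over $\|\nu\|_1\le1$, where
> $$\hat F(\beta)=\langle\hat b/\lambda-\hat A\beta,\ \hat b/\lambda-\hat A'\beta\rangle+\|\beta\|^2.$$
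>
> Return $0$ instead if more than $s$ anchors are needed, or if some $\hat f_t$ or $\hat F$ is not strictly convex.

**Lemma 3.4.** *If $k\le\sqrt d$, Algorithm 2 solves the selection problem with $\widetilde O(\kappa^{-2}[d+(T+k^2)\sqrt d])$ samples. In the unit-noise model, a variant uses $\widetilde O(\kappa^{-2}[d+k^2\sqrt d+T(k^2+\kappa^{-2})])$ samples.*

The second solver lets the target guide the search. Add a task $-t$ for each source $t$ by negating its labels, so that $\theta_{-t}=-\theta_t$. Let $C_1$ be a constant with $\mathbb E\langle yx,u\rangle^2\le C_1\|u\|^2$ for all tasks and all $u$.

> **Algorithm 3: Residual alignment** (parameters $\gamma,M$)
>
> 1. Give each of the $2T$ signed tasks weight $1$. Set $\bar h_0=0$.
> 2. For $i=1,\dots,M$, let $p_i$ be the normalized weights and let $u_i=\hat b-\bar h_{i-1}$.
>    - Draw $(x,y)$ from a task chosen according to $p_i$. Set $h_i=yx$ and $\bar h_i=(h_1+\dots+h_i)/i$.
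>    - Draw $(x',y')$ from a uniformly random signed task. Multiply that task's weight by $1+Z+Z^2/2$, where $Z=\gamma\langle y'x',u_i\rangle/(2C_1)$.
> 3. Return $\nu(t)=\frac1M\sum_i\big(p_i(t)-p_i(-t)\big)$.

**Lemma 3.5.** *With $\gamma=\mu/(C\ell d)$ and a suitable $M=\widetilde O(\kappa^{-2}[d+Td/\mu])$, Algorithm 3 solves the selection problem with $2M$ samples.*

**Theorem 3.6.** *Let $C\ell^3k\le m\le d$. With the cheaper applicable solver, Algorithm 1 runs in polynomial time and achieves excess risk $\varepsilon^2$ with probability at least $0.9$. Its source budget is*

$$\widetilde O\left(\frac{dL^2}{\varepsilon^2}+\frac1{\Delta^2}\min\Big\{(T+k^2)\sqrt d,\ \frac{Td}m\Big\}\right).$$

*In the unit-noise model, the term $k^2\sqrt d+T(k^2+\Delta^{-2})$ may be added as a third option in the minimum.*

**Discussion.** Neither solver needs to recover the representation. When $k$ is large, even an anchor may be measured with an error larger than its norm. Algorithm 2 works because independent errors in high dimension are nearly orthogonal to each other and to $V$, so inner products remain accurate.

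## 4. Extension: General Representation Classes

Now let all tasks share a known input distribution on an arbitrary space, and let $\|\cdot\|$ be its $L_2$ norm. Labels lie in $[-1,1]$, and task $t$ has regression function $f_t=\phi^{*\top}w_t^*$. The map $\phi^*$ belongs to a finite class $\Phi$ of square-integrable maps into $\mathbb R^k$. Impose Assumptions 2.2 and 2.3 with $f_t$ in place of $\theta_t$. Let $D=k+\log|\Phi|$, and replace $d$ by $D$ in $\ell$.

**Theorem 4.1.** *(a) For every $\Phi$, if $m\ge C\ell^2k$, then excess risk $\varepsilon^2$ is achievable with probability $0.9$ and source budget*

$$\widetilde O\left(\frac{DL^2}{\varepsilon^2}+\frac{TD}{\Delta^2}\right).$$

*A passive algorithm achieves it with budget $\widetilde O(TDL^2/\varepsilon^2)$.*

*(b) For every $J\ge C$, there is a class with $k=2$ and $|\Phi|=J$ for which, if $m\le(\log J)/32$, every algorithm needs $\Omega(DL^2/\varepsilon^2+TD/\Delta^2)$ source samples.*

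**Discussion.** For fixed $r>0$ and small $\varepsilon$, the factor $T$ leaves the leading term for every representation class. For $r=0$, the lower bound matches the passive upper bound. So the $\sqrt d$ cost in Theorem 3.1 relies on linear geometry and has no analogue in terms of $\log|\Phi|$ alone. The algorithm in (a) optimizes over $\Phi$ and need not be computationally efficient.

## 5. Conclusion

The source budget of A-MTRL is the sum of a learning cost and a search cost. For linear representations, the search cost is that of one hypothesis test per source. For general representations, it can be as large as the cost of learning every source.

The range where $k^2>T+\sqrt d$ and $m<\sqrt d$ remains open. We also have not treated unknown task-dependent covariances, or the faster rates possible when the noise is much smaller than the signal.

## References

- Abbasi-Yadkori, Y., Pál, D., Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. NeurIPS.
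- Albalak, A., Raffel, C., Wang, W. Y. (2023). Improving few-shot generalization by exploring and exploiting auxiliary data. NeurIPS.
- Balcan, M.-F., Blum, A., Vempala, S. (2015). Efficient representations for lifelong learning and autoencoding. COLT.
- Cai, T., Chakraborty, A., Kpotufe, S. (2026). The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713.
- Cao, X., Liu, W., Vempala, S. (2022). Provable lifelong learning of representations. AISTATS.
- Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. Ann. IHP Probab. Stat.
- Chakraborty, A., Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.
- Chen, Y., Du, S. S., Jamieson, K. (2022). Active multi-task representation learning. ICML.
- Chen, Y., Huang, Y., Du, S. S., Jamieson, K., Shi, G. (2023). Active representation learning for general task space with applications in robotics. arXiv:2306.08942.
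- Clarkson, K., Hazan, E., Woodruff, D. (2012). Sublinear optimization for machine learning. JACM.
- Du, S. S., Hu, W., Kakade, S., Lee, J. D., Lei, Q. (2021). Few-shot learning via learning the representation, provably. ICLR.
- Elfving, G. (1952). Optimum allocation in linear regression theory. Ann. Math. Stat.
- Györfi, L., Kohler, M., Krzyżak, A., Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.
- Haghtalab, N., Jordan, M., Zhao, E. (2022). On-demand sampling: learning optimally from multiple distributions. NeurIPS.
- Hanneke, S., Xu, M. (2026). When more data doesn't help: limits of adaptation in multitask learning. arXiv:2601.20774.
- Ingster, Y., Tsybakov, A., Verzelen, N. (2010). Detection boundary in sparse regression. Electron. J. Stat.
- Kong, W., Somani, R., Song, Z., Kakade, S., Oh, S. (2020). Meta-learning for mixed linear regression. ICML.
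- Kong, W., Valiant, G. (2018). Estimating learnability in the sublinear data regime. NeurIPS.
- Niu, X., Su, L., Xu, J., Yang, P. (2024). Learning with shared representations: statistical rates and efficient algorithms. arXiv:2409.04919.
- Tripuraneni, N., Jin, C., Jordan, M. (2021). Provable meta-learning of linear representations. ICML.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wang, L. M., Mclaughlin, C., Su, L. (2026). On the power of source screening for learning shared feature extractors. arXiv:2602.16125.
- Wang, Y., Chen, Y., Jamieson, K., Du, S. S. (2023). Improved active multi-task representation learning via Lasso. ICML. arXiv:2306.02556.
- Wang, Z., Zhang, C., Vinayak, R. K. (2025). Bridging lifelong and multi-task representation learning via algorithm and complexity measure. arXiv:2511.01847.
- Yang, J., Lei, Q., Lee, J. D., Du, S. S. (2022). Nearly minimax algorithms for linear bandits with shared representation. arXiv:2203.15664.

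## Appendix A. Related Work

**Theoretical works on passive MTRL.** Du et al. (2021) and Tripuraneni et al. (2021) proved transfer guarantees under task diversity. Niu et al. (2024) and Cai et al. (2026) obtained sharp rates for estimating the shared subspace. L. M. Wang et al. (2026) study which sources to retain for that purpose. Hanneke and Xu (2026) and Chakraborty and Maity (2026) study the price of unknown source quality in other transfer models. In these works the learner does not collect source samples adaptively for a given target.

**Theoretical works on A-MTRL.** The closest works are Chen et al. (2022) and Wang et al. (2023), from which we take the model, the parameter $L$ and the allocation in Pool. That allocation is also the classical $c$-optimal design of Elfving (1952). Chen et al. (2023) treat continuous task spaces, with a warm-up phase that depends on the spectrum of the task matrix.

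**Origins of the techniques.** Testing each task against stored features, and learning it only when the test fails, comes from lifelong learning (Balcan et al., 2015; Cao et al., 2022; Yang et al., 2022; Z. Wang et al., 2025). The determinant argument is standard in linear bandits (Abbasi-Yadkori et al., 2011). Products of independent estimates appear in Kong et al. (2020) and Niu et al. (2024).

The $\sqrt d$ rate for detecting signal in a single regression is known, as is the role of a known noise level (Ingster et al., 2010; Kong and Valiant, 2018). Our lower bound applies the usual second-moment method conditionally on the target data.

Algorithm 3 adapts the primal–dual sampling scheme and quadratic weight update of Clarkson et al. (2012), with an inequality used by Catoni (2012). Haghtalab et al. (2022) use related dynamics for on-demand sampling. Albalak et al. (2023) proposed alignment rewards for choosing auxiliary data empirically.

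## Appendix B. Technical Notations

Let $P$ be the orthogonal projection onto $V$. A centered random vector $\zeta$ is an *$\omega$-noise* if $\mathbb E\exp(|\langle\zeta,u\rangle|/\omega)\le2$ for all unit $u$. In that case, for unit $u$,

$$\mathbb P(|\langle\zeta,u\rangle|>\ell\omega)\le2e^{-\ell},\qquad \mathbb E\langle\zeta,u\rangle^2\le2\omega^2.\tag{3}$$

The sum of an $\omega$-noise and an $\omega'$-noise is an $(\omega+\omega')$-noise.

A sample from task $t$ has $\mathbb E[yx]=\theta_t$. Products of sub-Gaussian variables are sub-exponential, so the constant $C_1$ exists. Bernstein's inequality (Vershynin, 2018, Section 2.8) then gives two facts:

- The average of $M$ copies of $yx$ is $\theta_t$ plus a $C/\sqrt M$-noise. In particular, an $\omega$-measurement is $a_t$ plus an $\omega$-noise.
- $\mathrm{Pool}(\nu)$ is $\Theta\nu$ plus a $C\|\nu\|_1/\sqrt{M_0}$-noise.

## Appendix C. Proof of Theorem 3.2

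### C.1 Preparations for the minimax lower bound

Let $x\sim\mathcal N(0,I_d)$. Write $P_\theta$ for the law of $(x,x^\top\theta+z)$ with independent $z\sim\mathcal N(0,1)$. Write $Q_\theta$ for the same law with $z\sim\mathcal N(0,1-\|\theta\|^2)$. For $\|\theta\|,\|\theta'\|\le1/2$,

$$\mathbb E_{P_0}\Big(\frac{dP_\theta}{dP_0}\Big)^2=(1-2\|\theta\|^2)^{-1/2},\qquad \mathbb E_{P_0}\frac{dQ_\theta}{dP_0}\frac{dQ_{\theta'}}{dP_0}=(1-\langle\theta,\theta'\rangle)^{-1}.\tag{4}$$

The first expectation equals $\mathbb Ee^{\langle x,\theta\rangle^2}$. For the second, $Q_\theta=\mathcal N(0,I+R_\theta)$ with $R_\theta=\begin{pmatrix}0&\theta\\ \theta^\top&0\end{pmatrix}$, and the Gaussian integral equals $\det(I-R_\theta R_{\theta'})^{-1/2}$. In particular, both likelihood ratios have second moment at most $e^{2\|\theta\|^2}$.

Draw $v\sim\mathcal N(0,I_d/d)$ and let $G=\{1/2\le\|v\|\le2\}$. For $d\ge C$ we have $\mathbb P(G)\ge0.95$.

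**Lemma C.1** (estimation). *Let $\beta\le1/16$ and $m+j\beta^2\le d/300$. Suppose that on $G$, an estimator $\hat v$ is computed from $n$ samples of $P_{4\varepsilon v}$, $j$ samples of $P_{4\beta v}$ or $Q_{4\beta v}$, and independent randomness. Then*

$$\mathbb P(G,\ \|\hat v-v\|\le1/4)\le e^{-d/5}.$$

**Proof.** If all samples came from $P_0$, then $\hat v$ would be independent of $v$. By Anderson's inequality and the chi-square Chernoff bound, the event would then have probability at most

$$\mathbb P(\|v\|\le1/4)\le(e^{15/16}/16)^{d/2}\le e^{-0.9d}.$$

On $G$, (4) bounds the second moment of the full likelihood ratio by $e^{128(m+j\beta^2)}\le e^{0.43d}$. Cauchy–Schwarz gives the claim. ∎

**Lemma C.2** (detection given the target data). *Let $\mathcal D$ consist of $n$ samples of $P_{4\varepsilon v}$, and put $\tilde v=v\mathbf 1_G$. Let $\mathcal S$ consist of $j\le cH/\Delta^2$ samples of $Q_{4\Delta\tilde v}$, and let $\mathcal S_0$ consist of $j$ independent samples of $P_0$. Then the laws of $(\mathcal D,\mathcal S)$ and $(\mathcal D,\mathcal S_0)$ are within $0.02$ in total variation.*

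*If also $j\le c/\Delta^4$, the same holds with $P_{4\Delta\tilde v}$ in place of $Q_{4\Delta\tilde v}$ and with $0.03$ in place of $0.02$.*

**Proof.** Let $X$ be the target design matrix. Given $\mathcal D$, the vector $v$ has law $\mathcal N(\bar v,\Sigma)$, where

$$\Sigma=(dI+16\varepsilon^2X^\top X)^{-1}\preceq I/d.$$

Since $(d+x)^{-1}\ge d^{-1}-xd^{-2}$ for $x\ge 0$,

$$\mathbb E\|\bar v\|^2=1-\mathbb E\operatorname{tr}\Sigma\le16m/d.$$

So $\|\bar v\|^2\le1600m/d$ with probability at least $0.99$. Fix such a $\mathcal D$, and let $v,v'$ be independent posterior draws.

For independent $U,U'\sim\mathcal N(u,\sigma^2)$ and $0\le h\sigma^2<1$,

$$\mathbb Ee^{hUU'}=(1-h^2\sigma^4)^{-1/2}\exp\Big(\frac{hu^2}{1-h\sigma^2}\Big).$$

Apply this in an eigenbasis of $\Sigma$ with $h=H/6400$. It gives

$$\mathbb Ee^{h\langle v,v'\rangle}\le\exp(h^2/d+2h\|\bar v\|^2)\le e.$$

This step uses both $H\le\sqrt d$ and $H\le d/m$.

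Choose $c$ so that $32j\Delta^2\le10^{-4}h$. By (4), the conditional chi-square divergence of $\mathcal S$ from $\mathcal S_0$ is

$$\mathbb E(1-16\Delta^2\langle\tilde v,\tilde v'\rangle)^{-j}-1\le\mathbb E\big(e^{32j\Delta^2\langle v,v'\rangle}-1\big)_+\le10^{-4}e.$$

The first inequality uses $(1-x)^{-1}\le e^{2x}$ on $[0,1/2]$. The second uses $(e^{\delta x}-1)_+\le\delta e^x$ for $\delta\in[0,1]$. The conditional total variation is therefore below $0.01$, which proves the first claim.

For the second claim, note that $\mathrm{KL}(Q_\theta\|P_\theta)\le\|\theta\|^4/2$. By Pinsker's inequality, replacing $Q$ by $P$ changes the total variation by at most $32\Delta^2\sqrt j\le0.01$. ∎

### C.2 Main proof

Choose $t^*$ uniformly from $[T]$, independently of $v$. Every other source has law $P_0$. Both constructions below satisfy our assumptions on $G$. A valid algorithm must therefore satisfy

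$$\mathbb P(G,\text{ success})\ge0.6.\tag{5}$$

**Step 1: The search term.** Give the target the law $P_{4\varepsilon v}$, and give source $t^*$ the law $Q_{4\Delta\tilde v}$. On $G$, the set $\mathcal K$ is a segment of half-length at least $2\Delta\ge r$. Also $\theta_0=(\varepsilon/\Delta)\theta_{t^*}\in L\mathcal K$. Success determines $v$ to within $1/4$.

Let $j=\lfloor cH/\Delta^2\rfloor$, and suppose $N\le T(j+1)/10$. Generate every source's samples in advance. Stop the algorithm if it requests sample $j+1$ from source $t^*$, and call this event $O$. The stopped run is a function of $(\mathcal D,\mathcal S)$ and of variables independent of $(v,\mathcal D,\mathcal S)$: the index $t^*$, the samples of the other sources, and the private randomness.

If $\mathcal S$ is replaced by $\mathcal S_0$, we obtain a stopped run on an instance in which all sources have law $P_0$. The requests of the unstopped run on that instance are independent of $t^*$. So $O$ has probability at most $N/(T(j+1))\le0.1$ there.

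By Lemma C.2, $\mathbb P(O)\le0.13$ in the real experiment. Outside $O$, the output is that of the stopped run, to which Lemma C.1 applies with $\beta=\Delta$. Hence

$$\mathbb P(G,\text{ success})\le0.13+e^{-d/5},$$

contradicting (5). Thus $N\gtrsim TH/\Delta^2$.

In the unit-noise model, use $P_{4\Delta\tilde v}$ and $j=\lfloor c\min\{H,\Delta^{-2}\}/\Delta^2\rfloor$. The argument is otherwise identical.

**Step 2: The learning term and passive algorithms.** Fix a unit vector $e$. On $G$, use unit noise and set

$$\theta_{t^*}=10\Delta e+4(\varepsilon/L)v,\qquad\theta_0=L\theta_{t^*}.$$

Off $G$, let all tasks have law $P_0$. On $G$ we have $2\Delta\le\|\theta_{t^*}\|\le18\Delta$, so the assumptions hold. Success again determines $v$ to within $1/4$.

The known multiples of $x^\top e$ can be subtracted from the labels. Lemma C.1 with $\beta=\varepsilon/L$ and $j=N$ then contradicts (5), unless $N>dL^2/(600\varepsilon^2)$.

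A passive allocation is independent of $t^*$. With probability at least $0.9$ it gives that source at most $j=\lfloor10N/T\rfloor$ samples. The same lemma then forces $N\gtrsim TdL^2/\varepsilon^2$. ∎

## Appendix D. Proof of Theorem 3.6

### D.1 Proof of Lemma 3.4

Divide $b$, $\hat b$ and $\xi$ by $\lambda$. Then $b=\sum_t\nu^*(t)a_t$ with $\|\nu^*\|_1\le1$, and $\xi$ is a $5/\sqrt\mu$-noise. We must reach error at most $5$.

Let $A$ be the matrix of the true vectors $a_t$ of the current anchors. Write

$$\hat A=A+E,\quad\hat A'=A+E',\quad\hat a=a_t+e,\quad\hat a'=a_t+e'.$$

**Step 1: The errors are nearly orthogonal.** List the measurement errors in the order they are drawn. Put $\xi$ last, which is allowed because screening does not use $\hat b$. Given its predecessors, each error $\zeta$ is an $\omega$-noise for the appropriate $\omega$.

We require $|\langle\zeta,u\rangle|\le\ell\omega\|u\|$ for each of the following vectors $u$:

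- the members of a fixed orthonormal basis of $\mathbb R^d$ that contains a basis of $V$;
- the earlier errors and the vectors $a_t$;
- the vectors $(E+E')\beta_t$, in the case $\zeta=\xi$.

There are $O(T(d+T))$ requirements. By (3), they all hold with probability at least $1-1/(200\ell)$. On this event, any two distinct errors satisfy

$$\|P\zeta\|\le\ell\omega\sqrt k,\qquad\|\zeta\|\le\ell\omega\sqrt d,\qquad|\langle\zeta,\zeta'\rangle|\le\ell^2\omega\omega'\sqrt d.$$

There are at most $s$ anchors, and $k\le\sqrt d$. Bounding operator norms by Frobenius norms and inserting (2), we get at all times

$$\|Pe\|,\ \|Pe'\|,\ \|PE\|,\ \|PE'\|,\ |\langle e,e'\rangle|,\ \|E^\top e'\|,\ \|E'^\top e\|,\ \|E^\top E'\|\ \le\ \eta.\tag{6}$$

For example, $\|E^\top e'\|\le\ell^2\omega_1\omega_2\sqrt{sd}\le\eta^2$ and $\|E^\top E'\|\le s\ell^2\omega_2^2\sqrt d\le\eta^2$.

Splitting $E^\top E$ into its diagonal and off-diagonal parts gives

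$$\|E\|^2\le\ell^2\omega_2^2(d+s\sqrt d)\le2\eta^2k,\tag{7}$$

and the same bound holds for $E'$.

By (6), the quadratic part of each $\hat f_t$, and of $\hat F$, is at least

$$\|A\beta\|^2-2\eta\|A\beta\|\|\beta\|+(1-\eta)\|\beta\|^2\ge\|\beta\|^2/2.$$

So these functions are strictly convex.

**Step 2: Screening is accurate.** Put $q=a_t-A\beta\in V$ and $f_t(\beta)=\|q\|^2+\|\beta\|^2$. Then

$$\hat f_t(\beta)-f_t(\beta)=\langle q,\ e+e'-(E+E')\beta\rangle+\langle e-E\beta,\ e'-E'\beta\rangle.$$

By (6), for every $\beta$,

$$|\hat f_t(\beta)-f_t(\beta)|\le2\eta\|q\|(1+\|\beta\|)+\eta(1+\|\beta\|)^2\le\tfrac14\big(1+f_t(\beta)\big).\tag{8}$$

If $t$ is not an anchor, then $\hat f_t(\beta_t)\le2$, so $f_t(\beta_t)\le3$. If $t$ is an anchor, then $a_t=A\beta_t$ and $\|\beta_t\|=1$ after the update. For the final matrix $A$ we therefore have

$$\|a_t-A\beta_t\|^2+\|\beta_t\|^2\le3\qquad\text{for all }t.\tag{9}$$

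**Step 3: There are few anchors.** When $t$ is declared an anchor, (8) gives

$$1<\min_\beta f_t(\beta)=a_t^\top(I+AA^\top)^{-1}a_t.$$

Appending $a_t$ thus at least doubles $\det(I+AA^\top)$. The matrix $A$ has rank at most $k$ and $\|A\|^2\le T/\lambda^2$, so this determinant never exceeds $(1+T/\lambda^2)^k\le 2^s$. Hence no more than $s$ anchors are needed.

**Step 4: The Lasso.** By (7) and (9), $\|(E+E')\beta_t\|\le\sqrt k$. Since $\mu\ge C\ell^2k$, Step 1 gives $\|P\xi\|\le\eta$ and $|\langle\xi,(E+E')\beta_t\rangle|\le\eta$. By linearity, the latter bound extends to every $\beta=\Gamma\nu$ with $\|\nu\|_1\le1$.

For such a $\beta$, put $q=b-A\beta\in V$ and $F(\beta)=\|q\|^2+\|\beta\|^2$. Then

$$\hat F(\beta)-\|\xi\|^2-F(\beta)=\langle q,\ 2\xi-(E+E')\beta\rangle-\langle\xi,(E+E')\beta\rangle+\langle E\beta,E'\beta\rangle.$$

As in (8), the right side is at most $(1+F(\beta))/4$ in absolute value.

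The triangle inequality and (9) give $F(\Gamma\nu^*)\le3$. The minimizer $\hat\nu$ therefore satisfies $\frac34F(\Gamma\hat\nu)-\frac14\le4$, so $F(\Gamma\hat\nu)\le17/3$. Using (9) once more,

$$\Big\|b-\sum_t\hat\nu(t)a_t\Big\|\le\sqrt{17/3}+\sqrt3<5.$$

The number of samples is $O(\lambda^{-2}(T\omega_1^{-2}+s\omega_2^{-2}))$, which is the stated bound.

**Step 5: The unit-noise variant.** Take instead

$$\omega_1^2=\frac{\eta^2}{16\ell^2(sk+\lambda^{-2})}.$$

All bounds in (6) persist except the one on $\langle e,e'\rangle$. In particular, $\|E^\top e'\|\le\ell\omega_1\eta\sqrt{sk}\le\eta$. We also have $|\langle a_t,e+e'\rangle|\le2\ell\omega_1/\lambda\le\eta/2$.

Let $\hat q_t$ be the average of $(y^2-1)/\lambda^2$ over $\lceil C\ell^2\lambda^{-4}\rceil$ fresh samples of source $t$. By Bernstein's inequality, $|\hat q_t-\|a_t\|^2|\le\eta/2$ for all $t$, with probability at least $1-1/(200\ell)$.

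Now add the constant $\hat q_t-\langle\hat a,\hat a'\rangle$ to $\hat f_t$. In Step 2, this replaces $\langle e,e'\rangle$ by $\hat q_t-\|a_t\|^2-\langle a_t,e+e'\rangle$, whose absolute value is at most $\eta$. The rest of the proof is unchanged. ∎

### D.2 Proof of Lemma 3.5

Condition on $\hat b$. Let $v^*$ be its projection onto $\mathcal K$, and put $R=\|\hat b-v^*\|\le\|\xi\|$. Since $\mathcal K\subseteq V$, the point $v^*$ is also the projection of $P\hat b$. Hence $\|v^*-b\|\le\|P\xi\|$.

Let $v_i=\sum_tp_i(t)\theta_t$ be the conditional mean of $h_i$ given the past. The output satisfies $\Theta\nu=\bar v:=\frac1M\sum_iv_i$.

**Step 1: Regret of the weights.** Let $Z_i(t)$ equal $Z$ for the task whose weight is updated in round $i$, and $0$ for the others. Given the past,

$$\mathbb EZ_i(t)=\frac{\gamma}{4C_1T}\langle\theta_t,u_i\rangle,\qquad\mathbb EZ_i(t)^2\le\frac{\gamma^2}{8C_1T}\|u_i\|^2.$$

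For every real $z$,

$$z-z^2/2\le\log(1+z+z^2/2)\le z+z^2/2.$$

The right inequality is standard. The left one follows from it because $(1+z+z^2/2)(1-z+z^2/2)\ge1$.

Comparing the final weight of task $t$ with the final total weight gives

$$\sum_i\big(Z_i(t)-\tfrac12Z_i(t)^2\big)\le\log(2T)+\sum_i\sum_{t'}p_i(t')\big(Z_i(t')+\tfrac12Z_i(t')^2\big).$$

Average this over a distribution on signed tasks whose mean parameter is $v^*$. Taking expectations and multiplying by $8C_1T/\gamma$ gives

$$2\sum_i\mathbb E\langle u_i,v^*-v_i\rangle\le\frac{8C_1T\log(2T)}\gamma+\gamma\sum_i\mathbb E\|u_i\|^2.\tag{10}$$

**Step 2: The residual.** Expanding the square shows that

$$i\|\hat b-\bar h_i\|^2-(i-1)\|\hat b-\bar h_{i-1}\|^2=2\langle u_i,\hat b-h_i\rangle-\|u_i\|^2+\frac{\|h_i-\bar h_{i-1}\|^2}{i}.$$

We have $\mathbb E\|h_i-\bar h_{i-1}\|^2\le4C_1d$. We also have

$$2\langle u_i,\hat b-v^*\rangle-(1-\gamma)\|u_i\|^2\le\frac{R^2}{1-\gamma}\le(1+2\gamma)R^2.$$

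Sum the identity over $i$, take expectations and insert (10). This gives $\mathbb E\|\hat b-\bar h_M\|^2\le R^2+\delta$, where

$$\delta=2\gamma R^2+\frac{8C_1}M\Big(\frac{T\log(2T)}\gamma+d\log(eM)\Big).$$

**Step 3: From residual to error.** The mean $\mathbb E\bar h_M=\mathbb E\bar v$ lies in $\mathcal K$. By the projection property, $\mathbb E\langle\hat b-v^*,v^*-\bar h_M\rangle\ge0$. Expanding $\|\hat b-\bar h_M\|^2$ around $v^*$ then gives $\mathbb E\|\bar h_M-v^*\|^2\le\delta$.

The vectors $h_i-v_i$ are martingale differences, so $\mathbb E\|\bar h_M-\bar v\|^2\le C_1d/M\le\delta$. Averaging over $\xi$ and using (3),

$$\mathbb E\|\Theta\nu-b\|^2\lesssim\frac{\kappa^2k}\mu+\frac{\gamma\kappa^2d}\mu+\frac1M\Big(\frac{T\log(2T)}\gamma+d\log(eM)\Big).$$

Our choices of $\mu$, $\gamma$ and $M$ make this expectation at most $\kappa^2/(100\ell)$. Markov's inequality completes the proof. ∎

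### D.3 Main proof

We have $I+1\le\ell$, and $\Delta L_i>\varepsilon/2$ for all $i\le I$. Throughout the algorithm, $\|\nu\|_1\le2L$.

We show by induction that $b=(\theta_0-\Theta\nu)/L_i$ lies in $\mathcal K$ at the start of stage $i$, provided the earlier stages succeeded. For $i=0$ this is Assumption 2.2.

Given the past, $\hat b-b$ is an $\omega$-noise with

$$\omega\le\frac C{L_i}\Big(\sqrt{\frac\ell n}+\frac L{\sqrt{M_0}}\Big)\le C\kappa\sqrt{\frac\ell m},$$

where we used $m\le d$. So this is a selection problem with $\mu=m/(C\ell)$. If the solver succeeds, the updated $\nu$ satisfies

$$\|\theta_0-\Theta\nu\|\le\kappa L_i=\Delta L_{i+1}.$$

If $i<I$, then $I\ge1$, which forces $\Delta=r$. The residual lies in $V$, so Assumption 2.3 places it in $L_{i+1}\mathcal K$. This completes the induction.

All stages succeed with probability at least $0.99$, and then $\|\theta_0-\Theta\nu\|\le\varepsilon/2$. The final call to Pool has mean squared error $O(dL^2/M_0)$. Its error is therefore at most $\varepsilon/2$ with probability at least $0.99$.

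The budget consists of $I+2$ calls to Pool and $I+1$ calls to a solver. Lemmas 3.4 and 3.5 give the stated total, since $d/\kappa^2\le4dL^2/\varepsilon^2$. If $k>\sqrt d$, then $Td/m$ is the smallest option in the minimum, so Lemma 3.4 is not needed.

The only optimization problems solved are convex quadratic programs, so the running time is polynomial. ∎

## Appendix E. Proof of Theorem 3.1

All lower bounds are in Theorem 3.2.

For (a), suppose first that $k^2\le T+\sqrt d$. Then $(T+k^2)\sqrt d\le2T\sqrt d+d$, and $d/\Delta^2\le dL^2/\varepsilon^2$. So Theorem 3.6 matches the lower bound. If instead $m\ge\sqrt d$, then $H=d/m$ and the bounds match directly.

For (b), we also have $k^2\sqrt d+T(k^2+\Delta^{-2})\le d+2T\Delta^{-2}$.

The gap stated in Section 1.1 follows from $m\ge k$ and

$$\min\{Td/k,\ k^2\sqrt d\}\le T^{2/3}d^{5/6}\le d^{1/6}(d+T\sqrt d).$$

For (c) we use the following lemma, which holds in any Hilbert space.

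**Lemma E.1.** *Suppose $\|\hat\theta_t-\theta_t\|\le\delta$ for all $t$, and every $\hat\theta_t$ lies within $\delta$ of a finite-dimensional subspace $\hat V$. Let $\hat P$ be the projection onto $\hat V$, and let $\tilde\Theta=[\hat P\hat\theta_t]_{t\in[T]}$. Let $b\in\Lambda\mathcal K$ and $g\in\hat V$, and let $\hat\nu$ minimize $\|\tilde\Theta\nu-g\|$ over $\|\nu\|_1\le\Lambda$. Then*

$$\|\tilde\Theta\hat\nu-b\|\le4\delta\Lambda+\|g-\hat Pb\|,\qquad\|\Theta\hat\nu-b\|\le6\delta\Lambda+\|g-\hat Pb\|.$$

**Proof.** Every feasible $\nu$ satisfies $\|(\tilde\Theta-\Theta)\nu\|\le2\delta\Lambda$. Write $b=\Theta\nu^*$ with $\nu^*$ feasible. Projection onto a convex set is nonexpansive, so

$$\|\tilde\Theta\hat\nu-\tilde\Theta\nu^*\|\le\|g-\tilde\Theta\nu^*\|\le\|g-\hat Pb\|+2\delta\Lambda.$$

Both claims follow from the triangle inequality. ∎

Take $\delta=\varepsilon/(8L)$. Averaging $yx$ over $\widetilde O(d/\delta^2)$ samples of each source gives $\|\hat\theta_t-\theta_t\|\le\delta$ for all $t$, with probability $0.99$. Choose any subspace $\hat V$ of dimension at most $k$ within $\delta$ of all these estimates. One exists, since $V$ qualifies.

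Let $g$ be the projection onto $\hat V$ of the target average of $yx$. Then $\mathbb E\|g-\hat P\theta_0\|^2\le Ck/n$, so $\|g-\hat P\theta_0\|\le\varepsilon/2$ with probability $0.99$. By Lemma E.1 with $\Lambda=L$, the passive estimate $\tilde\Theta\hat\nu$ has error at most $\varepsilon$. ∎

## Appendix F. Proof of Theorem 4.1

### F.1 Upper bound

We use Theorem 11.5 of Györfi et al. (2002). Suppose $|y|\le1$, and the regression function $f$ lies in a class whose subgraphs have VC dimension $D'\geq 1$. Then the least-squares fit over that class from $M$ samples, truncated to $[-1,1]$, satisfies

$$\mathbb E\|\hat f-f\|^2\le CD'\log(eM)/M.\tag{11}$$

We apply this to $\{\phi^\top w:\phi\in\Phi,\ w\in\mathbb R^k\}$. This is a union of $|\Phi|$ linear spaces of dimension at most $k$, so Sauer's lemma gives $D'\le CD$.

**Step 1: Estimate the sources coarsely.** Let $\kappa=\Delta/2$ and $\delta=\kappa/12$. For each source, compute $\lceil\ell\rceil$ independent fits from $\widetilde O(D/\delta^2)$ samples each. By (11), each fit has error at most $\delta/3$ with probability at least $3/4$. With probability $0.99$, more than half of the fits are this accurate, for every source.

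For each source, choose a fit that is within $2\delta/3$ of more than half of the fits. Its error is at most $\delta$. Then choose $\hat\phi\in\Phi$ whose span $\hat V$ is within $\delta$ of all the chosen fits. The map $\phi^*$ qualifies. Let $\psi$ be an orthonormal basis of $\hat V$.

**Step 2: Find $\nu$.** Run the stages of Algorithm 1 with the following solver. At stage $i$, the residual $b=f_0-\sum_t\nu(t)f_t$ lies in $L_i\mathcal K$. Estimate the coordinates of $\hat Pb$ as in that algorithm, with $y\psi(x)$ in place of $yx$ and with $M_0=\lceil C\ell kL^2/\varepsilon^2\rceil$. The estimate $g$ satisfies

$$\mathbb E\|g-\hat Pb\|^2\le\frac{2\ell k}n+\frac{4kL^2}{M_0}.$$

So $\|g-\hat Pb\|\le\varepsilon/8\le\kappa L_i/2$ with probability at least $1-1/(100\ell)$.

Add to $\nu$ the vector $\hat\nu$ given by Lemma E.1 with $\Lambda=L_i$. The new residual has norm at most $6\delta L_i+\kappa L_i/2=\kappa L_i$. The induction of Appendix D.3 therefore applies. It ends with $\|\nu\|_1\le2L$ and $\|f_0-\sum_t\nu(t)f_t\|\le\varepsilon/2$.

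**Step 3: Learn the combination.** If $\nu=0$, return $0$. Otherwise draw sources as in Pool and form the pairs $(x,\operatorname{sgn}(\nu(t))y)$. Their regression function is $\sum_t\nu(t)f_t/\|\nu\|_1$, which lies in the span of $\phi^*$.

By (11), $\widetilde O(DL^2/\varepsilon^2)$ such pairs give a fit with error at most $\varepsilon/(4L)$, with probability $0.99$. Multiply this fit by $\|\nu\|_1$ and return it. The total error is at most $\varepsilon$.

For the passive bound, run Step 1 with $\delta=\varepsilon/(8L)$ and finish as in Appendix E.

### F.2 Lower bound

Let $x$ be uniform on $\{\pm1\}^J$, let $\phi_i(x)=(1,x_i)$, and let the labels be $\pm1$. Choose $i\in[J]$ and $t^*\in[T]$ independently and uniformly. Sources other than $t^*$ have $f_t=0$.

In both constructions below, distinct values of $i$ give targets at distance $2\sqrt2\,\varepsilon$. Success therefore identifies $i$.

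We use one observation twice. Suppose the data under index $i$ have likelihood ratio $\mathcal L_i$ with respect to a law that does not depend on $i$, and $\mathbb E\mathcal L_i^2\le\sqrt J$ under that law. Then, by Cauchy–Schwarz, any guess of $i$ is correct with probability at most $J^{-1/4}$.

**The search term.** Let $f_{t^*}=2\Delta x_i$ and $f_0=2\varepsilon x_i$. These satisfy Assumptions 2.2 and 2.3. Relative to uniformly random labels, a sample with regression function $\beta x_i$ has likelihood ratio $1+\beta yx_i$.

Consider the target data together with the first $j=\lfloor(\log J)/(32\Delta^2)\rfloor$ samples of source $t^*$. Their likelihood ratios satisfy

$$\mathbb E\mathcal L_i\mathcal L_{i'}=1\quad(i\ne i'),\qquad\mathbb E\mathcal L_i^2\le e^{4(m+j\Delta^2)}\le\sqrt J.$$

The mixture over $i$ is thus within total variation $J^{-1/4}$ of the law with uniformly random labels.

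Suppose $N\le T(j+1)/10$. The stopping argument of Appendix C.2 then bounds the success probability by $0.1+2J^{-1/4}<2/3$. Hence $N\gtrsim T\log J/\Delta^2$.

**The learning term.** Let $f_{t^*}=\Delta+2(\varepsilon/L)x_i$ and $f_0=Lf_{t^*}$. These also satisfy both assumptions. As the reference law, use the constant regression functions $\Delta$ and $\Delta L$.

Give the algorithm the index $t^*$ and $N$ samples from that source. Then $\mathbb E\mathcal L_i^2\le e^{8(m+N\varepsilon^2/L^2)}$. This is at most $\sqrt J$ unless $N>L^2\log J/(32\varepsilon^2)$. Since $D\asymp\log J$, the two lower bounds together prove (b). ∎
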